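# A Short Proof of a Corrected Convergence Guarantee for Safe Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence theorem for SPACE (Yang et al., 2021), a safe reinforcement learning algorithm that follows each natural gradient step with two projections. The theorem promises an explicit decrease of the objective at every step and an $\epsilon$-stationary point within $\mathcal O(\epsilon^{-2})$ steps. We show that it is false as stated, for both types of projection it covers. We then prove a corrected theorem by evaluating one quadratic at one point. If the two projections are merged, the published conclusions hold with the published constants: for every $\epsilon$ under the KL-divergence projection, and above an explicit threshold under the 2-norm projection. This threshold is optimal up to a constant factor.

## 1. Introduction

Safe reinforcement learning (RL) asks an agent to improve its reward while respecting constraints. When a baseline policy is available, the agent may also learn faster by staying near it. SPACE pursues these goals in turn: it improves the reward, projects onto a region around the baseline, and projects onto the safe set. Theorem 5.1 of Yang et al. (2021) is its finite-time convergence guarantee.

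The analysis is difficult because the last projection can undo the progress made before it. The published proof cancels this loss by its choice of step size. However, the formula for that step size involves the next iterate, which depends on the step size. The formula is therefore an equation, and it may have no positive solution.

In this work, we use an explicit step size and account for the loss. The gradient step and the first projection together minimize a quadratic model of the objective, so any trial point bounds the progress from below. One trial point suffices for both types of projection.

We make two contributions. **(1)** We give a short proof of the published decrease for SPACE, with one correction term and, for the 2-norm projection, a threshold on $\epsilon$. The correction vanishes when the projections are merged. **(2)** We give counterexamples, valid for all positive step sizes, showing that neither the correction nor the threshold can be removed. We thus do not prove the published theorem at full strength, and no proof can.

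## 2. Related Work

**Safe RL with projections.** PCPO (Yang et al., 2020) projects onto a single constraint set, and its analysis bounds the change of the objective in terms of the step taken. SPACE adds a second set and an iteration bound. We know of no other proof of that bound and no earlier counterexample.

**Stationary points over a convex set.** The argument closest to the published one is the analysis of projected gradient descent by Mokhtari et al. (2018). In contrast, we compare the minimizer of a quadratic model with a point on a segment, a standard device that we take from Nesterov (2013). Our trial point is a Frank–Wolfe step, and the resulting calculation is that of Lacoste-Julien (2016). Neither idea is ours.

**Mismatched metrics.** A scaled gradient step followed by a Euclidean projection need not descend (Bertsekas, 1982). Thomas et al. (2013) observe this for natural policy gradients. We quantify the effect, using the familiar rotation field of a bilinear game for the lower bound.

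**Optimization over an intersection.** Combettes and Vũ (2013) prove convergence of periodic projections when the metric varies in a controlled way. Yurtsever et al. (2021) use separate projections for a nonconvex objective, and obtain approximate feasibility and an averaged form of stationarity in $\mathcal O(\epsilon^{-3})$ steps. Neither result yields the guarantee claimed for SPACE.

## 3. Problem Formulation

The published theorem concerns the problem
$$\min_{\theta\in\mathcal C}f(\theta),\qquad \mathcal C\doteq\mathcal C_1\cap\mathcal C_2\neq\emptyset .$$
Here $\theta\in\mathbb R^n$ parameterizes the policy, $\mathcal C_1$ is the safe set, and $\mathcal C_2$ is the region around the baseline. Both sets are compact and convex. The negative reward $f$ is twice continuously differentiable on an open set $\mathcal X\supseteq\mathcal C_1\cup\mathcal C_2$.

Let $F^k$ be the Fisher information matrix at the iterate $\theta^k$. We write $\sigma_1$ and $\sigma_n$ for the largest and smallest singular values, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Projections use the norm $\|u\|_W^2=u^TWu$, with $W=F^k$ for the *KL-divergence projection* and $W=I$ for the *2-norm projection*.

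## 4. Safe Policy Adaptation with Constrained Exploration (SPACE)

We use the iteration analyzed in Appendix D of Yang et al. (2021). It starts from $\theta^0\in\mathcal C_1\cup\mathcal C_2$.

**Step 1.** For a step size $\eta^k>0$, set $\theta^{k+1/3}=\theta^k-\eta^k(F^k)^{-1}\nabla f(\theta^k)$.

**Step 2.** Project $\theta^{k+1/3}$ onto a set $\mathcal K\in\{\mathcal C_1,\mathcal C_2\}$ that contains $\theta^k$, obtaining $\theta^{k+2/3}$.

**Step 3.** Project $\theta^{k+2/3}$ onto the other set, obtaining $\theta^{k+1}$.

We denote the loss in Step 3 by
$$r^k\doteq f(\theta^{k+1})-f(\theta^{k+2/3}).$$

**Remarks.** *Merged SPACE* replaces Steps 2 and 3 by one projection onto $\mathcal C$. Equivalently, it is SPACE applied to the pair $(\mathcal C,\mathcal C)$. We start it in $\mathcal C$; any other start costs one extra iteration. When the constraints are linearized to two half-spaces, as they are in practice, the merged projection is a quadratic program with only two dual variables.

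## 5. A Theoretical Analysis of SPACE

**Assumption 1.** There are positive constants $L,G,H,\mu,\Lambda$ such that:

- (1.1) $\nabla f$ is $L$-Lipschitz on $\mathcal X$.
- (1.2) $\|\nabla f\|\le G$ on $\mathcal X$.
- (1.3) $\mathcal C_1$ and $\mathcal C_2$ have diameter at most $H$.
- (1.4) $\mu I\preceq F^k\preceq\Lambda I$ for all $k$.

The first three conditions are the published ones. The fourth spells out what is used implicitly there to invert $F^k$ and absorb its spectrum into $\mathcal O(\cdot)$. It holds whenever the Fisher matrix is continuous and invertible on $\mathcal C_1\cup\mathcal C_2$.

We say that $\theta^k$ *passes the test* at accuracy $\epsilon>0$ if, for all $\theta\in\mathcal C$,
$$
\begin{aligned}
\nabla f(\theta^k)^T(\theta-\theta^k)&\ge-\epsilon&&\text{(KL-divergence)},\\
\nabla f(\theta^k)^T(F^k)^{-1}(\theta-\theta^k)&\ge-\epsilon&&\text{(2-norm)}.
\end{aligned}
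$$
An *$\epsilon$-first order stationary point* ($\epsilon$-FOSP) is a point of $\mathcal C$ that passes the test. Yang et al. (2021) print the 2-norm test with $F^k$ but use $(F^k)^{-1}$ in their proof. We follow the proof here and cover the printed version in the supplementary material.

Define
$$
D^k\doteq\frac{L\epsilon^2}{2(B^k)^2},\qquad
B^k\doteq\begin{cases}G+H\sigma_1(F^k)/\eta^k&\text{(KL-divergence)},\\ G\sigma_1\big((F^k)^{-1}\big)+H/\eta^k&\text{(2-norm)}.\end{cases}
$$
The published theorem asserts that some sequence $\{\eta^k\}$ has two properties:

- **(P1)** An $\epsilon$-FOSP is reached within $\mathcal O(\epsilon^{-2})$ iterations.
- **(P2)** Until then, $f(\theta^{k+1})\le f(\theta^k)-D^k$.

Let $\Delta\doteq\sup_k\big(1/\sigma_n(F^k)-1/\sigma_1(F^k)\big)$. Our corrected statement is the following.

**Theorem 5.1 (Corrected Finite-Time Guarantee).** *Suppose Assumption 1 holds. Fix $\beta\ge\max\{2L,G/H\}$ and take $\eta^k=\sigma_n(F^k)/\beta$.*

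- *Under the KL-divergence projection, let $\epsilon>0$ be arbitrary and put $c=\mu/(2\beta\Lambda H^2)$.*
- *Under the 2-norm projection, let $\epsilon>0$ satisfy $\epsilon\ge2GH\Delta$ and put $c=\mu^2/(4\beta H^2)$.*

***(a)*** *Whenever $\theta^k$ fails the test, SPACE satisfies*
$$f(\theta^{k+1})\le f(\theta^k)-\max\{D^k,c\epsilon^2\}+r^k .$$

***(b)*** *If $\theta^0,\dots,\theta^{N-1}$ all fail the test, then*
$$N\le\frac{2GH+\sum_{k<N}r^k}{c\,\epsilon^2}.$$

***(c)*** *Merged SPACE satisfies (P1) and (P2), and needs at most $2GH/(c\epsilon^2)$ iterations.*

*Proof.* Steps 1 and 2 minimize a quadratic, which we evaluate at one point between $\theta^k$ and a point where the test is violated. Section A of the supplementary material gives the calculation. ∎

Three observations follow.

**(1)** SPACE itself passes the test within $\mathcal O(\epsilon^{-2})$ iterations whenever the partial sums of $r^k$ are bounded above. Merging also ensures that the point found is feasible.

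**(2)** Under the KL-divergence projection, our iteration bound is linear in $\Lambda/\mu$. Summing $D^k$ at the same step sizes gives a quadratic dependence.

**(3)** The threshold $2GH\Delta$ measures the mismatch between the metric of the gradient step and that of the 2-norm projection. It is zero when each $F^k$ is a multiple of $I$.

**Comparison to Yang et al. (2021).** **(1) Proof.** For each type of projection, their argument applies the variational inequality of the projection twice: once to obtain descent, and once to bound the step length from below. The proof of Theorem 5.1 needs neither that inequality nor a bound on the step length. **(2) Step size.** Ours is explicit. Theirs is defined by the equation
$$
\frac{\|d\|_W^2}{\eta^k}=L\|d\|^2+(g-p)^Td+\nabla f(y)^T(z-y)+\frac L2\|z-y\|^2, \tag{1}
$$
where $y=\theta^{k+2/3}$, $z=\theta^{k+1}$, $d=y-\theta^k$, $g=\nabla f(\theta^k)$ and $p=W(F^k)^{-1}g$. For completeness, we record what their argument gives when Eq. (1) can be solved. Theorem 5.1 does not use this result.

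**Proposition 5.2 (The Published Step Sizes).** *Suppose Assumption 1 holds and $\mathcal X$ is convex. Under either projection and for any $\epsilon>0$, if $\theta^k$ fails the test and $\eta^k>0$ solves Eq. (1), then $f(\theta^{k+1})\le f(\theta^k)-D^k$. If such solutions are used at every step and are bounded below by a positive constant, the test is passed within $\mathcal O(\epsilon^{-2})$ iterations.*

*Proof.* See Section B. ∎

## 6. Counterexamples

We ask three questions. **(1)** Can good step sizes replace merging? **(2)** Can the 2-norm threshold be removed? **(3)** Is the published theorem true with a feasible start, $F^k=I$, or the fixed projection order of its main text? Each answer is no.

### 6.1. Setup

**Triangles.** Let $n=2$ and $f(\theta)=2\theta_2$. Let $\mathcal C_2$ be the triangle with vertices $(-1,0),(3,2),(9,0)$, and let $\mathcal C_1$ be its reflection in the vertical axis. Then $\mathcal C$ is the triangle with vertices $(\pm1,0),(0,\frac12)$. Start at $\theta^0=(3,2)$ and take $F^k=F(\theta^k)$, where
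$$F(\theta)=\begin{pmatrix}1&\theta_1\\ \theta_1&\theta_1^2+2\end{pmatrix}.$$
This is the Fisher matrix of a Gaussian policy with mean $\theta_1e^{\theta_2}$ and standard deviation $e^{\theta_2}$.

**Disc.** Write $\theta=(a,q)\in\mathbb R^2\times\mathbb R^2$, let $J$ be the rotation by $90^\circ$, and fix $0<\rho<1$. Take
$$
f(a,q)=q^TJa,\qquad \mathcal C_1=\mathcal C_2=\{(a,0):\|a\|\le1\},\qquad (F^k)^{-1}=\begin{pmatrix}I&\rho I\\ \rho I&I\end{pmatrix}.
$$
Here $F^k$ is the Fisher matrix of a Gaussian policy with mean $\theta$ and covariance $(F^k)^{-1}$. Start at $(a,0)$ with $\|a\|=1$. With $\mathcal X$ the open ball of radius $2$, we have $L=1$, $G=H=2$ and $\Delta=2\rho$.

**Rectangles.** Let $u_1,u_2,u_3\in\mathbb R^3$ be unit vectors, with $u_1^Tu_2=\omega\in\{-\frac12,\frac12\}$ and $u_3$ orthogonal to both. Take $F^k=I$, $\theta^0=0\in\mathcal C$, and
$$
f(\theta)=-(4u_1+4u_2+u_3)^T\theta,\qquad \mathcal C_i=\{\alpha u_i+\gamma u_3:|\alpha|\le2,\ 0\le\gamma\le1\}.
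$$
The two types of projection coincide here, as do all versions of the test.

All three instances satisfy Assumption 1. For the linear objectives, take $\mathcal X=\mathbb R^n$ and any $L>0$.

### 6.2. Results

Each result holds for *every* sequence of positive step sizes.

**Proposition 6.1 (Cycling under the KL-divergence Projection).** *On Triangles, SPACE alternates forever between $(3,2)$ and $(-3,2)$. The objective is constant along the iterates. Every iterate is at distance at least $2$ from $\mathcal C$ and fails the test for all $\epsilon<4$.*

**Proposition 6.2 (The 2-norm Threshold Is Necessary).** *On Disc, under the 2-norm projection, the objective is constant along the iterates. Every iterate fails both versions of the 2-norm test for all $\epsilon<GH\Delta/8$.*

**Proposition 6.3 (Failure from a Feasible Start).** *On Rectangles, let $\epsilon<1$ and allow the projections in any order. Then $\theta^0$ fails the test. If $\omega=-\frac12$, then $f(\theta^1)>f(\theta^0)$. If $\omega=\frac12$, then no iterate is an $\epsilon$-FOSP.*

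*Proof.* See Section C. ∎

Proposition 6.1 refutes (P1) and (P2) even if feasibility is dropped from the definition of an $\epsilon$-FOSP. Proposition 6.2 also applies to merged SPACE, since $\mathcal C_1=\mathcal C_2$. The threshold in Theorem 5.1 is therefore optimal up to a factor of $16$. By Proposition 5.2, Eq. (1) has no positive solution in either example.

## 7. Conclusion

We showed that the published guarantee for SPACE is false, and proved a corrected guarantee from one comparison in a quadratic model. Merging the projections restores both published conclusions under the KL-divergence projection. Under the 2-norm projection it restores them above a threshold that cannot be avoided in general.

Our results have limits. They concern the idealized problem of Section 3, with exact gradients and fixed convex sets, and do not bear on the experiments of Yang et al. (2021). It would be useful to find checkable conditions that bound $\sum_k r^k$, and to let the region around the baseline grow during training.

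---

# Supplementary Material

**Outline.** Section A proves Theorem 5.1, Section B proves Proposition 5.2, and Section C verifies the counterexamples. We use the smoothness inequality
$$f(y)-f(x)\le\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2, \tag{2}$$
which follows by integrating $\nabla f$ along a segment $[x,y]\subseteq\mathcal X$.

## A. Proof of the Corrected Guarantee in Theorem 5.1

Suppose $x=\theta^k$ fails the test, and let $w\in\mathcal C\subseteq\mathcal K$ be a point where the inequality is violated. Write $y=\theta^{k+2/3}$, $d=y-x$, $g=\nabla f(x)$, $F=F^k$, $\lambda=\sigma_n(F)$ and $\eta=\lambda/\beta$. Set
$$
(M,v)=\begin{cases}(F/\eta,\ g)&\text{(KL-divergence)},\\ (\beta I,\ \lambda F^{-1}g)&\text{(2-norm)}.\end{cases}
$$
In both cases $M$ is a positive multiple of $W$, $M\succeq\beta I$, $v=\eta MF^{-1}g$ and $\|v\|\le G$. The quadratic
$$m(u)\doteq v^T(u-x)+\tfrac12\|u-x\|_M^2$$
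differs from $\frac12\|u-\theta^{k+1/3}\|_M^2$ by a constant. Hence $y$ minimizes $m$ over $\mathcal K$.

Put $b=\sigma_1(M)\ge\beta$, $e=v^T(x-w)>0$ and $t=e/(bH^2)$. Since $e\le GH\le bH^2$, the point $x+t(w-x)$ lies in $\mathcal K$. Therefore
$$
m(y)\le m\big(x+t(w-x)\big)\le-te+\tfrac12t^2bH^2=-\frac{e^2}{2bH^2}. \tag{3}
$$

**KL-divergence projection.** Here $e>\epsilon$. By Eqs. (2) and (3) and $M\succeq LI$,
$$f(y)-f(x)\le m(y)\le-\frac{\epsilon^2}{2bH^2}.$$
The decrease is at least $D^k=L\epsilon^2/\big(2(G+bH)^2\big)$ because $b\ge L$. It is at least $c\epsilon^2$ because $b\le\beta\Lambda/\mu$.

**2-norm projection.** Here $b=\beta$ and $e>\lambda\epsilon$. The threshold on $\epsilon$ gives
$$\|g-v\|\le\|I-\lambda F^{-1}\|\,G\le\lambda\Delta G\le\frac e{2H}.$$
Using Eq. (2), $L\le\beta/2$, the arithmetic–geometric mean inequality and Eq. (3),
$$
f(y)-f(x)\le m(y)+(g-v)^Td-\frac\beta4\|d\|^2\le m(y)+\frac{\|g-v\|^2}{\beta}\le-\frac{e^2}{4\beta H^2}. \tag{4}
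$$
The decrease is at least $c\epsilon^2$ because $e>\mu\epsilon$. Since $e>\beta\eta\epsilon$ and $\beta\ge2L$, it is also at least $L\epsilon^2/\big(2(H/\eta)^2\big)\ge D^k$.

**Counting iterations.** Adding $r^k=f(\theta^{k+1})-f(y)$ proves (a). Every point of $\mathcal C_1\cup\mathcal C_2$ is joined to a fixed point of $\mathcal C$ by a segment in $\mathcal X$ of length at most $H$. Hence $f(\theta^0)-f(\theta^N)\le2GH$, and summing (a) proves (b). For merged SPACE, all iterates lie in $\mathcal C$ and $r^k=0$, which proves (c). ∎

**Comments on the printed 2-norm test.** Theorem 5.1 also holds when the test uses $F^k$, provided that $\epsilon\ge3GH(\Lambda-\mu)$ and, in addition, $\beta\ge5L\Lambda^4$. The constant becomes $c=1/(9\beta\Lambda^2H^2)$.

To see this, put $\sigma=\sigma_1(F)$ and $\tau=1-\lambda/\sigma$, so that $\epsilon\ge3\tau\sigma GH$. The symmetric matrices $I$, $\lambda F^{-1}$ and $F/\sigma$ have spectra in $[1-\tau,1]$, so any two differ by at most $\tau$ in norm. If $g^TF(x-w)>\epsilon$, then
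$$e>\frac\epsilon\sigma-\tau GH\ge\frac{2\epsilon}{3\sigma}\ge2\tau GH\ge2H\|g-v\|.$$
Thus Eq. (4) applies and gives a decrease of at least $c\epsilon^2\ge L\Lambda^2\epsilon^2/(2\beta^2H^2)\ge D^k$. The counting is unchanged.

## B. Proof of the Conditional Guarantee in Proposition 5.2

A point $y$ of a closed convex set $\mathcal K$ is the projection of $u$ exactly when
$$(u-y)^TW(\theta-y)\le0\quad\text{for all }\theta\in\mathcal K. \tag{5}$$
This standard criterion follows by expanding $\|u-y-t(\theta-y)\|_W^2$ in $t$. Taking $t\downarrow0$ gives necessity, and $t=1$ gives sufficiency.

The following condenses the argument of Yang et al. (2021). Use the notation of Eq. (1), let $x=\theta^k$, and put $s=p+Wd/\eta^k$. Eq. (5) says that $s^T(\theta-y)\ge0$ on $\mathcal K$. Apply Eq. (2) on $[x,y]$ and $[y,z]$, substitute Eq. (1), and take $\theta=x$:
$$f(z)-f(x)\le s^Td-\tfrac L2\|d\|^2\le-\tfrac L2\|d\|^2 .$$
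Next take $\theta=w$, a point where the test is violated:
$$\epsilon<p^T(x-w)\le-p^Td+d^TW(w-y)/\eta^k\le B^k\|d\| .$$
Together these give a decrease of at least $D^k$. A positive lower bound on $\eta^k$ bounds $B^k$ from above, and the counting in Section A applies. ∎

## C. Proof of the Counterexamples in Section 6

**Triangles.** At $\theta^0=(3,2)\in\mathcal C_2\setminus\mathcal C_1$ we have
$$F=\begin{pmatrix}1&3\\3&11\end{pmatrix},\qquad \nabla f=(0,2),\qquad F^{-1}\nabla f=(-3,1).$$
Step 1 gives $u=(3+3\eta,\,2-\eta)$. If $\eta\le2$, this point lies on an edge of $\mathcal C_2$. If $\eta>2$, then $F\big(u-(9,0)\big)=(0,\,4-2\eta)$. Since $\mathcal C_2$ lies in the upper half-plane, Eq. (5) shows that $u$ then projects to $(9,0)$. In both cases Step 2 gives
$$y=(3+3t,\,2-t),\qquad t=\min\{\eta,2\}.$$

Now consider the vertex $z=(-3,2)$ of $\mathcal C_1$. We have $F(y-z)=(6,\,18-2t)$. The edge vectors leaving $z$ are $(4,-2)$ and $(-6,-2)$. Their inner products with $F(y-z)$ are $4t-12$ and $4t-72$, both negative. By Eq. (5), $\theta^1=z$.

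The reflection $R=\operatorname{diag}(-1,1)$ preserves $f$, exchanges the two sets, and satisfies $F(R\theta)=RF(\theta)R$. The next iteration therefore returns to $(3,2)$, whatever its step size. At both points $f=4$, and the left side of the test at $\theta=0\in\mathcal C$ equals $-4$. The distance bound holds because $|\theta_1|\le1$ on $\mathcal C$. ∎

**Disc.** Let $\theta^k=(a,0)$ with $\|a\|=1$. Then $\nabla f(\theta^k)=(0,Ja)$, and Step 1 gives $(a-\eta\rho Ja,\,-\eta Ja)$. Since $Ja\perp a$, the first block has norm greater than $1$. The projection thus returns to the unit circle, where $f=0$. By induction all iterates lie on that circle.

At $\theta=(-Ja,0)$, the left side of the test equals $-\rho=-GH\Delta/8$. For the printed test, $F^k\nabla f(\theta^k)=(-\rho Ja,\,Ja)/(1-\rho^2)$. Its left side at $\theta=(Ja,0)$ equals $-\rho/(1-\rho^2)<-\rho$. ∎

**Rectangles.** Here $\mathcal C$ is the segment $[0,u_3]$. Since $\nabla f^Tu_3=-1$, the point $\theta^0=0$ fails the test.

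Let $\omega=-\frac12$, so that $f(u_1)=f(u_2)=-2$ and $f(u_3)=-1$. Put $t=\min\{\eta^0,1\}$ and let $\{i,j\}=\{1,2\}$. Projecting $\theta^{1/3}$ onto $\mathcal C_i$ gives $t(2u_i+u_3)$. Projecting this onto $\mathcal C_j$ gives $\theta^1=t(-u_j+u_3)$. Hence $f(\theta^1)=t>0=f(\theta^0)$.

Let $\omega=\frac12$. Call a point *positive* if its inner products with $u_1$ and $u_2$ are both positive. Step 1 adds $6\eta^k$ to each of these inner products. Either projection sends a positive point to some $\alpha u_i+\gamma u_3$ with $\alpha>0$, which is again positive. Hence $\theta^k$ is positive for every $k\ge1$, and no point of $\mathcal C$ is. ∎
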